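# High-Dimensional Projective Geometries Are the Slowest Coverage Models with Their Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coverage model on $n$ items is *fair* if a draw reveals each item with the same probability $p$. Uniform $\ell$-regular hypergraphs are fair, with $p=\ell/n$, and Grunbaum and Yaakobi conjectured that batch sampling is the slowest of them. We determine the true maximizer for the parameters of high-dimensional projective spaces. For every prime power $q$ and all sufficiently large $d$, with $n=(q^d-1)/(q-1)$ and $p=q^{d-1}/n$, the unique fair model of largest expected coverage time draws the complement of a uniform hyperplane of $\mathrm{PG}(d-1,q)$. For any fixed $p\in(0,1)$ and $Q=1/(1-p)$, we prove that every fair model has expected coverage time at most $\log_Q((Q-1)n)+\sum_{i\ge1}(Q^i-1)^{-1}+o(1)$. The constant term is best possible if and only if $Q$ is a prime power. For pairwise balanced models we obtain a non-asymptotic bound for all $n$ and $1/n<p<1$, attained only by projective spaces.

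## I. Introduction

In a coverage problem, independent random subsets of $n$ items are drawn until every item has appeared. For uniform singletons this is the coupon collector's problem, and the expected number of draws is $nH_n$. Pólya [2] and Stadje [3] solved the *batch model*, in which all $\ell$-subsets are equally likely. In sequencing and DNA storage the admissible subsets are structured, and the answer depends on how they overlap.

Grunbaum and Yaakobi [1] studied this dependence in the class $\mathcal U_{n,\ell}$ of hypergraphs whose edges have size $\ell$ and whose vertices have equal degree. They gave the universal upper bound $\frac n\ell(\log n+1)$ and asked how the structure of a model affects the lower-order terms. They also conjectured that adding edges slows coverage down, so that the batch model is the slowest member of the class.

When $\ell\mid n$, the fastest model is a partition [6]. At the other extreme, the Fano plane already violates the conjecture (Example 1). We recall this observation as due to Barak-Pelleg and Berend, and claim no credit for it. It leaves the underlying question open: how slow can a model be, and which model is the slowest?

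Our answer is a $q$-analogue of the formula $nH_n$. Consider any model that reveals each item with probability $p$, where $1/n<p<1$, and put $q=(n-1)/(n(1-p))$. We define a function $H_q$ and prove the inequality
$$\mathbb E[T]\le H_q(n)/p$$
for the coverage time $T$ in three forms.

- It holds for all such models when $q\ge2$ is an integer and $n\ge n_0(q)$. Equality holds only for projective spaces (Theorem 4, the main result).
- It holds up to $o(1)$ for all such models when $p$ is bounded away from $0$ and $1$. It can be asymptotically attained exactly when the limit of $q$ is a prime power (Theorem 3).
- It holds for every $n$ when the model is pairwise balanced, with the same equality cases (Theorem 2).

Projective geometries also appear in the coverage depth problem, where one minimizes a coverage time over linear codes [7]. Here we maximize, and the competing models have no algebraic structure. The geometry is forced by extremality.

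Section II states the problems. Section III gives an identity for the coverage time of any fair model, with a nonnegative remainder and a correlation term of unknown sign. Section IV controls the correlation term while many items are uncovered. Section V deduces the asymptotic result. Section VI treats the last few items and determines the slowest model. Section VII lists the remaining questions.

## II. Definitions, Notations and Problem Statements

Write $[n]=\{0,\dots,n-1\}$ and $z^\pm=\max(\pm z,0)$. We describe a draw by the items that it *misses*.

**Definition 1.** A *coverage model* is the law of a random set $B\subseteq[n]$. It is *fair* with *density* $p$ if $\Pr[x\notin B]=p$ for all $x$. A fair model is *pairwise balanced* if $\pi_{xy}=\Pr[x,y\in B]$ is the same for all $x\ne y$. For independent copies $B_1,B_2,\dots$ of $B$, let
$$M_t=B_1\cap\dots\cap B_t,\qquad U_t=|M_t|,\qquad T=\min\{t:U_t=0\},$$
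where $M_0=[n]$.

Drawing a uniform edge from a member of $\mathcal U_{n,\ell}$ gives a fair model with $p=\ell/n$. Unequal weights and unequal sizes are also allowed. We assume $1/n<p<1$ and set
$$\rho=1-p,\qquad q=\frac{n-1}{n\rho}>1,\qquad u^*=\frac{u-1}{q},\qquad u_j=\frac{q^j-1}{q-1}.$$
We call $q$ the *order* of the model. Note that $u_j^*=u_{j-1}$.

We use the following standard facts [8, §1.4]. A finite *projective space* of integer order $q\ge2$ is a set of points and lines such that:

- each line has $q+1$ points;
- two points lie on exactly one line;
- three noncollinear points lie in a subspace that is a projective plane.

Its subspaces have sizes $u_j$, and $j$ is called the rank. A space of rank $d\ge2$ has $u_d$ hyperplanes. A hyperplane either contains a given subspace or meets it in a subspace of rank one less. By the Veblen–Young and Wedderburn theorems, if $d\ge4$ then $q$ is a prime power and the space is $\mathrm{PG}(d-1,q)$.

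**Definition 2.** In a *projective model*, the items are the points of a projective space of rank $d\ge2$, and $B$ is a uniform hyperplane.

**Example 1.** A projective model has $n=u_d$ and $p=q^{d-1}/n$, and its order is that of the space. It belongs to $\mathcal U_{n,q^{d-1}}$ and is pairwise balanced. The set $M_t$ is always a subspace. Summing the waiting times at the different ranks gives
$$\mathbb E[T]=\sum_{i=0}^{d-1}\frac{q^d-1}{q^d-q^i}.$$
For the Fano plane this is $47/12\approx3.917$. The batch model with $n=7$ and $\ell=4$ has expectation $257/68\approx3.779$.

**Problem 1. The Fixed Density Problem.** Find the best upper bound on $\mathbb E[T]$, including its constant term, for fair models of fixed density as $n\to\infty$.

**Problem 2. The Slowest Model Problem.** Given $n$ and $p$, find the fair models that maximize $\mathbb E[T]$.

For the batch model, the expectation lies within $1$ of $H_n/(H_n-H_{n-\ell})$ [1], [4], and finer asymptotics appear in [5]. The two problems ask for bounds that hold for all models at once.

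From now on, $q$ lies in a fixed compact interval $I\subset(1,\infty)$. The letters $c,C$ denote positive constants that depend only on $I$ and may change from line to line. In particular, $p\ge1-1/q\ge c$.

## III. A General Identity for the Coverage Time

Put $\bar\pi=\rho-p/q$ and $\varepsilon_{xy}=\pi_{xy}-\bar\pi$. For $M\subseteq[n]$, let $\varepsilon(M)$ and $\nu(M)$ be the averages of $\varepsilon_{xy}$ and $\varepsilon_{xy}^2$ over pairs of distinct items of $M$. Both are $0$ if $|M|\le1$. Note that $|\varepsilon_{xy}|\le1$.

For a single step from $M$, write $M'=M\cap B$, $u=|M|$ and $u'=|M'|$. We have $\mathbb E[(u-u')u']=\sum_{x\ne y\in M}(\rho-\pi_{xy})$, and therefore
$$\mathbb E[u-u']=pu,\qquad \mathbb E[(u-u')(u'-u^*)]=-u(u-1)\varepsilon(M).\tag{1}$$
The covariance of $\mathbf 1_{x\in B}$ and $\mathbf 1_{y\in B}$, for $x\ne y$, is $\varepsilon_{xy}-p/(qn)$. Hence, for $u\ge1$,
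$$\operatorname{Var}(u'/u)=\varepsilon(M)+O(1/u),\qquad\text{so}\quad \varepsilon(M)\ge-C/u.\tag{2}$$
Since $n^*=\rho n$, equation (1) also gives
$$\varepsilon([n])=\frac{\operatorname{Var}|B|}{n(n-1)}\ge0.\tag{3}$$

For real $v\ge0$ and $z=1+(q-1)v$, define
$$H_q(v)=\frac{q-1}{q}\left[\log_qz+\sum_{i\ge1}\left(\frac1{q^i-1}-\frac1{zq^i-1}\right)\right].$$
We abbreviate $H_q$ to $h$. Replacing $v$ by $v^*$ replaces $z$ by $z/q$, so
$$h(0)=0,\qquad h(v)-h(v^*)=\frac{v-v^*}{v}\quad(v\ge1).\tag{4}$$
At $q=1$ this is the recurrence of the harmonic numbers. Termwise differentiation gives, for $1\le r\le5$,
$$c(1+v)^{-r}\le(-1)^{r-1}h^{(r)}(v)\le C(1+v)^{-r}.\tag{5}$$

We now use quadratic interpolation, as in the classical theory of moment inequalities [10]. With brackets denoting divided differences, define
$$R_g(u,u')=g(u)-g(u')-(u-u')g[u,u^*]-(u-u')(u'-u^*)g[u,u^*,u^*].$$
If $g$ is $C^3$ on an interval containing $u,u^*,u'$, then for some $v$ between these points
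$$R_g(u,u')=\tfrac16g'''(v)(u-u')(u'-u^*)^2.\tag{6}$$
By (1),
$$\mathbb E[g(u)-g(u')]=pu\,g[u,u^*]-u(u-1)g[u,u^*,u^*]\,\varepsilon(M)+\mathbb E[R_g(u,u')].\tag{7}$$

Let $R=R_h$, and put
$$a(u)=-u(u-1)h[u,u^*,u^*],\qquad s(M)=\mathbb E[R(u,u')],\qquad s(\emptyset)=0.$$
By (5) and (6), there is a constant $a_0>0$ such that
$$a_0\le a(u)\le C\quad(u\ge2),\qquad R(u,u')\ge c\,\frac{(u-u')(u'-u^*)^2}{u^3}\quad(u\ge1).\tag{8}$$
Call a step *defective* if $u'\notin\{u,u^*\}$. Thus $R\ge0$, and $R>0$ exactly on defective steps.

**Theorem 1.** *Every fair model satisfies*
$$H_q(n)-p\,\mathbb E[T]=S+\mathcal E,$$
*where*
$$S=\mathbb E\sum_{t<T}s(M_t)\ge0,\qquad \mathcal E=\mathbb E\sum_{t<T}a(U_t)\varepsilon(M_t).$$

*Proof.* By (4), $h[u,u^*]=1/u$. For $M\ne\emptyset$, equation (7) therefore reads
$$\mathbb E[h(u)-h(u')]=p+a(u)\varepsilon(M)+s(M).$$
Sum this along the process, which is justified because $\mathbb E[T]\le n/p$. ∎

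The next lemma identifies the models with $S=0$. It is a weighted variant of the Dembowski–Wagner characterization of projective spaces [9]. In this lemma alone, $q$ need not be the order of the model. Equation (1) remains valid in that generality.

**Lemma 1.** *Let $q>1$. Consider a fair model on $n\ge2$ items, with $0<p<1$, in which almost surely no step is defective. Then $q$ is an integer and the items form a projective space of order $q$. Given $B\ne[n]$, the set $B$ is a uniform hyperplane.*

*Proof.* Call a set a *flat* if the process reaches it with positive probability. Flats are closed under intersection. The process ends at $\emptyset$, so every flat has size $u_j$ for some $j$, its rank. In particular $n=u_d$ with $d\ge2$. All ranks up to $d$ occur, so $q=u_2-1$ is an integer.

By (1), a flat of rank $j\ge1$ is contained in $B$ with probability
$$w_j=1-pu_j/q^{j-1},\qquad\text{where}\quad w_j-w_{j+1}=pq^{-j}>0.\tag{9}$$
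For nonempty $X$, the number $\Pr[X\subseteq B]$ therefore determines the rank of the smallest flat containing $X$.

Also by (1), $\varepsilon(M)=0$ for every flat $M$. Apply this to $[n]$ and to $B$:
$$0=\mathbb E\sum_{x\ne y\in B}\varepsilon_{xy}=\sum_{x\ne y}\varepsilon_{xy}(\bar\pi+\varepsilon_{xy})=\sum_{x\ne y}\varepsilon_{xy}^2.$$
So $\pi_{xy}=\bar\pi=w_2$ for all pairs. Any two items thus lie in a unique flat of rank 2, which we call a line. Every flat contains the line through any two of its points.

Let $\Lambda$ be a line and $z\notin\Lambda$. Multiply the identity $|\Lambda\cap B|=1+q\mathbf 1_{\Lambda\subseteq B}$ by $\mathbf 1_{z\in B}$ and take expectations. This gives
$$\Pr[\Lambda\cup\{z\}\subseteq B]=\frac{(q+1)\bar\pi-\rho}{q}=w_3.$$
Hence $\Lambda$ and $z$ lie in a flat with $q^2+q+1$ points. Its lines have $q+1$ points, so it is a projective plane. The items therefore form a projective space.

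Each possible $B\ne[n]$ is a subspace of size $u_{d-1}$, that is, a hyperplane. Its probability is $w_{d-1}-w_d=(1-w_d)/u_d$. So all $u_d$ hyperplanes occur, with equal probability. ∎

**Theorem 2.** *Every pairwise balanced model with $1/n<p<1$ satisfies $\mathbb E[T]\le H_q(n)/p$. Equality holds if and only if the model is projective.*

*Proof.* By (3), all $\varepsilon_{xy}$ are nonnegative, so $\mathcal E\ge0$ and Theorem 1 gives the bound. Equality forces $S=0$. Lemma 1 then applies, and $w_d=0$ because $pn=n-n^*$. So the model is projective. Conversely, a projective model has no defective steps, so $S=0$, and $\mathcal E=0$ by (1). ∎

In particular, every projective model of rank at least 3 is strictly slower than the batch model with the same parameters.

For a general model, the items that remain uncovered may have $\varepsilon(M_t)<0$. The next three sections compare the resulting loss with $S$.

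## IV. Correlations in Large Uncovered Sets

We construct a potential that bounds the future contribution to $\mathcal E$ from below. It behaves like $\varepsilon(M)\log|M|$ when $\varepsilon(M)$ is very small, but it is concave in $\varepsilon(M)$ on the relevant range and is uniformly small.

Let $m$ be a large constant. In this section $c$ and $C$ do not depend on $m$, and $o(1)$ tends to $0$ as $m\to\infty$, uniformly in the model and the set $M$. Define
$$L(v)=\log(v+m),\qquad \tau(v)=L(v)^{-12},$$
$$f(z)=\tfrac43\left(((1+z)^+)^{3/4}-1\right),\qquad \phi(v,e)=\tau(v)f\big(e/\tau(v)\big).$$
For $|e|\le1$ we have $|\phi(v,e)|\le CL(v)^{-3}$ and $\phi(v,e)\le e^+$. For $z\ge-\frac12$ and $r\le3$,
$$z-f(z)\ge c\min(z^2,|z|),\quad |f(z)|\le2|z|,\quad |z^rf^{(r)}(z)|\le C|f(z)|,\quad f(z)\ge zf'(z).\tag{10}$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\chi(v)=\chi_0(v/m)$. Let
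$$\kappa(v)=\chi(v)a(v)\frac{v-v^*}{pv},\qquad A(v)=a_0+\kappa(v)+\kappa(v^*)+\kappa(v^{**})+\cdots,$$
where $\kappa(v)=0$ for $v\le m$.

The integral formula for divided differences and (5) give $|\kappa^{(r)}(v)|\le Cv^{-r}$ for $r\le3$. The sum defining $A$ has at most $CL(v)$ nonzero terms. If its $i$th argument $v_i$ exceeds $m$, then $q^iv_i\ge cv$. Hence, for $r\le3$,
$$a_0\le A(v)\le CL(v),\qquad |A^{(r)}(v)|\le CL(v)v^{-r},\qquad pu\,A[u,u^*]=\chi(u)a(u).\tag{11}$$
Also $A(v)=a_0$ for $v\le m$. Finally, set
$$\Phi(v,e)=A(v)\phi(v,e),\qquad \Psi(M)=\Phi(|M|,\varepsilon(M)).$$
Then $|\Phi(v,e)|\le CL(v)^{-2}=o(1)$ for all $v\ge0$ and $|e|\le1$.

**Lemma 2.** *If $m$ is large enough, every set $M$ of size $u>m$ satisfies*
$$\mathbb E[\Psi(M')]-\Psi(M)+a(u)\varepsilon(M)+\tfrac12s(M)\ \ge\ c\,\frac{\nu(M)}{L(u)^3}-C\varepsilon(M)^-\,\mathbf 1_{u\le2m}.$$

*Proof.* Write $\varepsilon,\nu,s$ for the values at $M$, and $\varepsilon'=\varepsilon(M')$. Write $L=L(u)$, $\tau=\tau(u)$ and $\phi=\phi(u,\varepsilon)$. Put
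$$\eta=\frac{u-u'}u,\qquad \zeta=\frac{u'-u^*}u,\qquad \mathcal D=\{u'<u^*/2\}.$$
By (8),
$$\mathbb E[\eta\zeta^2]\le Cs,\qquad \Pr[\mathcal D]\le Cs.\tag{12}$$
Any term that is uniformly $o(1)$ on $\mathcal D$ thus contributes only $o(1)s$ from that event.

On the interval $\mathcal J=[u^*/2,u]$, the values $L(v)$ and $\tau(v)$ are within constant factors of $L$ and $\tau$. By (2), $\varepsilon\ge-\tau/2$, and outside $\mathcal D$ also $\varepsilon'\ge-\tau/2$.

Let $\Delta=\varepsilon-\phi$. Using (10), and treating $|\varepsilon|\le\tau$ and $\varepsilon>\tau$ separately, we get
$$\Delta\ge c\min(\varepsilon^2/\tau,|\varepsilon|)\ge c\varepsilon^2,\qquad |\varepsilon\phi|\le CL^{-3}\Delta.\tag{13}$$

*Step 1: the change in size.* Apply (7) to $g(v)=\Phi(v,\varepsilon)$. By (10) and (11), $|g^{(r)}|\le CL|\phi|u^{-r}$ on $\mathcal J$ for $r\le3$. So $|R_g|\le o(1)\eta\zeta^2$ outside $\mathcal D$, and $|R_g|=o(1)$ on $\mathcal D$. Hence $\mathbb E|R_g|=o(1)s$.

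The last inequality in (10) shows that $\tau f(\varepsilon/\tau)$ increases with $\tau$. Thus $\phi(u^*,\varepsilon)\ge\phi$, and (11) gives $pu\,g[u,u^*]\le\chi(u)a(u)\phi$. It follows that
$$\begin{aligned}\mathbb E[g(u')]-g(u)+a(u)\varepsilon&\ge a(u)\Delta+a(u)(1-\chi(u))\phi-CL|\varepsilon\phi|-o(1)s\\&\ge\tfrac{a_0}2\Delta-C\varepsilon^-\mathbf 1_{u\le2m}-o(1)s.\end{aligned}$$
Put $J=\mathbb E[\Phi(u',\varepsilon')-\Phi(u',\varepsilon)]$. It remains to prove
$$J+\tfrac{a_0}2\Delta\ge cL^{-3}\nu-o(1)s.\tag{14}$$
Let $\Gamma$ be the covariance matrix of $(\mathbf 1_{x\in B})_{x\in M}$, and let $\|\cdot\|$ denote the Frobenius norm.

*Step 2: the case $\nu\le u^{-1/2}$.* Here $|\varepsilon|\le u^{-1/4}$ and $\|\Gamma\|\le Cu^{3/4}$. Let $F$ be the symmetric matrix on $M$ with zero diagonal and off-diagonal entries $\varepsilon_{xy}-\varepsilon$. Its entries sum to zero. Put
$$\mathcal V=\frac{\|F\|^2}{u^2},\qquad Y=\frac{\mathbf 1_{M'}^{\mathsf T}F\mathbf 1_{M'}}{u^2}=\frac{u'(u'-1)}{u^2}(\varepsilon'-\varepsilon).$$
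We claim that
$$\mathbb E[Y]=\mathcal V,\qquad Y^2\le2\eta\mathcal V,\qquad \mathbb E[Y^2]\le Cu^{-1/4}\mathcal V.\tag{15}$$

The first relation holds because $\pi_{xy}=\bar\pi+\varepsilon+F_{xy}$. For the second, $-u^2Y$ is the sum of $F$ over the at most $2\eta u^2$ ordered pairs not contained in $M'$, and Cauchy–Schwarz applies. For the third, let $\psi=\mathbf 1_{M'}-\rho\mathbf 1$. Then $u^2Y=(\mathbf 1_{M'}+\rho\mathbf 1)^{\mathsf T}F\psi$, so
$$u^4\,\mathbb E[Y^2]\le4u\operatorname{tr}(F\Gamma F)\le4u\|\Gamma\|\|F\|^2.$$

By (2) and Chebyshev's inequality, $\Pr[\eta<p/2]\le Cu^{-1/4}$. Splitting according to this event, (15) gives $\mathbb E[Y^2/\eta;\ \eta>0]\le Cu^{-1/4}\mathcal V$. Since $Y=0$ when $\eta=0$, Cauchy–Schwarz and (12) yield
$$\mathbb E|\zeta Y|\le Cu^{-1/8}\sqrt{s\mathcal V}.$$

Outside $\mathcal D$ we have $|\varepsilon'-\varepsilon|\le C|Y|\le Cu^{-1/4}$. Taylor's formula gives
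$$\Phi(u',\varepsilon')-\Phi(u',\varepsilon)=W(u')Y+O(L^{13}Y^2),\qquad W(v)=\frac{u^2\,\partial_e\Phi(v,\varepsilon)}{v(v-1)}.$$
On $\mathcal J$ we have $c\le W\le CL$ and $|W'|\le CL/u$. Replacing $W(u')$ by $W(u^*)$ therefore costs at most $CL|\zeta Y|$. On $\mathcal D$, both the left side and $W(u^*)Y$ are $o(1)$. Consequently,
$$J\ge W(u^*)\mathcal V-CLu^{-1/8}\sqrt{s\mathcal V}-CL^{13}u^{-1/4}\mathcal V-o(1)s\ge c\mathcal V-o(1)s,$$
where we used $L\le\log 2u$. Since $\nu\le\varepsilon^2+2\mathcal V$, (13) now gives (14).

*Step 3: the case $\nu>u^{-1/2}$.* In this case errors of size $O(L/u)$ are affordable. Choose Euclidean vectors $\xi_x$, $x\in M$, with Gram matrix $\Gamma$. They have length at most $1/2$. Let $Z$ and $Z'$ be their averages over $M$ and $M'$, with $Z'=Z$ if $M'=\emptyset$. By (2), $|Z|^2=\varepsilon+O(1/u)$. Outside $\mathcal D$, likewise, $|Z'|^2=\varepsilon'+O(1/u)$. The random vector
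$$X=\frac{u'}u(Z'-Z)=\frac1u\sum_{x\in M}(\mathbf 1_{x\in B}-\rho)(\xi_x-Z)$$
has mean zero and length at most 1.

Let $\tilde\Gamma$ be the Gram matrix of the vectors $\xi_x-Z$, and let $r_x=\langle\xi_x-Z,Z\rangle$. Then
$$\Gamma_{xy}=\tilde\Gamma_{xy}+r_x+r_y+|Z|^2.$$
The rows of $\tilde\Gamma$ sum to zero, so
$$\mathcal W:=\mathbb E|X|^2=u^{-2}\sum_{x,y}\Gamma_{xy}\tilde\Gamma_{xy}=u^{-2}\|\tilde\Gamma\|^2.$$
Moreover, $\sum_xr_x^2\le\|\tilde\Gamma\||Z|^2=u\sqrt{\mathcal W}\,|Z|^2$. Squaring the formula for $\Gamma_{xy}$ and averaging gives
$$\nu\le C(\mathcal W+\varepsilon^2+u^{-2}).\tag{16}$$

For $v\in\mathcal J$, consider the function $z\mapsto\Phi(v,|z|^2)$ on the unit ball. Its gradient is $2A(v)(1+|z|^2/\tau(v))^{-1/4}z$. Every eigenvalue of its Hessian is at least
$$A(v)\big(1+|z|^2/\tau(v)\big)^{-1/4}\ge cL^{-3}.$$
Also, $\Phi(v,\cdot)$ is $CL$-Lipschitz on $[-\tau/2,1]$. Hence, outside $\mathcal D$,
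$$\Phi(u',\varepsilon')-\Phi(u',\varepsilon)\ge\tilde W(u')\langle Z,X\rangle+cL^{-3}|X|^2-CL/u,$$
where $\tilde W(v)=2u\,\partial_e\Phi(v,|Z|^2)/v$.

Put $\omega=|Z|(1+|Z|^2/\tau)^{-1/4}$. On $\mathcal J$ we have $(|\tilde W|+u|\tilde W'|)|Z|\le CL\omega$. Furthermore $\omega\le\min(|Z|,L^{-3})$, so by (13)
$$\omega^2|Z|^2\le L^{-6}\min(|Z|^4/\tau,|Z|^2)\le CL^{-6}(\Delta+1/u).$$
Since $0\le\rho u-u^*\le1$, we have $\mathbb E[\zeta^2]\le|Z|^2+u^{-2}$. The expected cost of replacing $\tilde W(u')$ by $\tilde W(u^*)$ is therefore at most
$$CL\omega\,\mathbb E[|\zeta||X|]\le CL^{-2}\sqrt{(\Delta+1/u)\mathcal W}.$$
The terms $\tilde W(u^*)\langle Z,X\rangle$ and $L^{-3}|X|^2$ are uniformly $o(1)$, so including them on $\mathcal D$ costs $o(1)s$. The first has mean zero. By the arithmetic–geometric mean inequality,
$$J\ge cL^{-3}\mathcal W-C\Delta/L-CL/u-o(1)s.$$
Together with (13), (16) and $\nu>u^{-1/2}$, this proves (14). ∎

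## V. Problem 1: Models of Fixed Density

Fix $m$ as in Lemma 2, and put $K=2m$. From now on, constants may depend on $m$, which itself depends only on $I$. For $0<\theta<1$, define
$$\gamma=\min\left(\frac12,\frac\theta{8\log q}\right),\qquad t_0=\lceil(1-\gamma)\log_qn\rceil,$$
$$N_\theta=\mathbb E\sum_{t_0\le t<T}\min\big(\varepsilon(M_t)^-,\theta\big)\mathbf 1_{U_t\le K}.$$
A set of at most $K$ items is covered in expected time at most $K/p$. Hence $N_\theta\le C\theta$.

**Lemma 3.** *For every $\theta\in(0,1)$ and $n\ge n_0(\theta,I)$, every fair model satisfies*
$$H_q(n)-p\,\mathbb E[T]\ge\tfrac14S-CN_\theta,$$
*where $C$ does not depend on $\theta$.*

*Proof.* Let $\nu=\nu([n])$, let $\sigma$ be the first time that $U_t\le m$, and put
$$N=\mathbb E\sum_{t<T}\varepsilon(M_t)^-\mathbf 1_{U_t\le K}.$$
Sum Lemma 2 over $t<\sigma$, keeping the term in $\nu$ only at $t=0$. By (3), $\Psi([n])\ge0$, so
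$$\mathbb E[\Psi(M_\sigma)]+\mathbb E\sum_{t<\sigma}a(U_t)\varepsilon(M_t)+\tfrac12S\ge\frac{c\nu}{\log^3n}-CN.$$
Since $\Psi(M_\sigma)\le a_0\varepsilon(M_\sigma)^+$, the times $t\ge\sigma$ contribute at least $\mathbb E[\Psi(M_\sigma)]-CN$ to $\mathcal E$. Theorem 1 gives
$$H_q(n)-p\,\mathbb E[T]\ge\tfrac12S+\frac{c\nu}{\log^3n}-CN.\tag{17}$$
It remains to bound $N-N_\theta$.

*Early times.* Let $\lambda(v)=\log_q(1+(q-1)v)$, so that $\lambda(u^*)=\lambda(u)-1$. We claim that every step satisfies
$$\lambda(u)-\lambda(u')\le1+\gamma/2+C_\theta R(u,u').\tag{18}$$
Indeed, if the left side exceeds $1+\gamma/2$, then $u^*-u'\ge c_\theta u$, and (8) gives $R\ge c_\theta$. The definitions of $R$ and $h$ also give
$$R\ge h(u)-h(u')-C\ge c\big(\lambda(u)-\lambda(u')\big)-C.$$
These two bounds imply (18).

If $U_{t_0}\le K$ and $n$ is large, summing (18) shows that $\sum_{t<T}R(U_t,U_{t+1})\ge c_\theta\log n$. This sum has mean $S$, so $\Pr[U_{t_0}\le K]\le C_\theta S/\log n$. By the strong Markov property, the times $t<t_0$ contribute at most $K/p$ times this probability to $N$.

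*Strongly negative pairs.* If $\varepsilon(M_t)<-\theta$, then $M_t$ contains a pair with $\varepsilon_{xy}<-\theta$. There are at most $n^2\nu/\theta^2$ such pairs in $[n]$. Since $\bar\pi\le\rho^2\le q^{-2}$, each has $\pi_{xy}\le q^{-2}e^{-\theta}$. The times $t\ge t_0$ therefore contribute to $N-N_\theta$ at most
$$\frac{n^2\nu}{\theta^2}\sum_{t\ge t_0}(q^{-2}e^{-\theta})^t\le C_\theta\,\nu\,n^{-2\gamma}.$$

Thus $N\le N_\theta+C_\theta(S/\log n+\nu n^{-2\gamma})$. For large $n$, the two positive terms in (17) absorb these errors. ∎

**Theorem 3.** *Let $p$ range over a compact subinterval of $(0,1)$, and put $Q=1/(1-p)$. Uniformly over fair models, as $n\to\infty$,*
$$\mathbb E[T]\le\log_Q\big((Q-1)n\big)+\sum_{i\ge1}\frac1{Q^i-1}+o(1).\tag{19}$$
*If a sequence of fair models with $n\to\infty$ and $Q\to Q_0$ attains (19) up to $o(1)$, then $Q_0$ is a prime power. Conversely, for every prime power $Q_0$ there is such a sequence with $Q=Q_0$.*

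*Proof.* We have $q=Q(1-1/n)$ and $(q-1)/(qp)=1+O(1/n)$. So the right side of (19) equals $H_q(n)/p+o(1)$. Since $N_\theta\le C\theta$ and $\theta$ is arbitrary, Lemma 3 gives
$$H_q(n)-p\,\mathbb E[T]\ge\tfrac14S-o(1).$$
This proves (19). It also shows that $S\to0$ along any sequence attaining (19).

Consider such a sequence, and let $K_0=1+Q_0+Q_0^2+Q_0^3$. Call a step *bad* if $u'\le K_0$ and $u'\notin\{u,(u-1)/Q_0\}$. For large $n$, (8) bounds $R$ below by a positive constant on all bad steps. This is immediate for large $u$, and for the finitely many remaining pairs $(u,u')$ it follows from $q\to Q_0$. So with probability tending to 1, no step is bad.

Read a trajectory without bad steps backwards from $0$. Its last four nonzero sizes are
$$1,\qquad 1+Q_0,\qquad 1+Q_0+Q_0^2,\qquad K_0.$$
In particular, $Q_0$ is an integer. By the strong Markov property, we can choose sets $M$ of size $K_0$ from which the probability of ever making a bad step tends to $0$.

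Identify these sets with $[K_0]$, and pass to a subsequence on which the law of $M\cap B$ converges. The limit is a fair model of density $1-1/Q_0$. Every finite trajectory containing a bad step has probability zero in it. Lemma 1, applied with $Q_0$ in place of $q$, yields a projective space of rank 4 and order $Q_0$. Hence $Q_0$ is a prime power.

For the converse, take the points of $\mathrm{PG}(d-1,Q_0)$. Let $B$ be the zero set of a uniform linear form, with the zero form allowed. Then $p=1-1/Q_0$, $(Q_0-1)n=Q_0^d-1$, and
$$\mathbb E[T]=\sum_{j=1}^d\frac1{1-Q_0^{-j}}=d+\sum_{j=1}^d\frac1{Q_0^j-1}.\qquad∎$$

For example, at density $1/2$ the best bound is $\log_2n+1.6066\ldots+o(1)$, whose constant is the Erdős–Borwein constant. At density $5/6$, all sufficiently large fair models fall short of (19) by at least a fixed positive amount.

## VI. Problem 2: The Slowest Model

For an exact result, the error $N_\theta$ must be small compared with $S$, however small $S$ is. We obtain this from the exchangeability of the draws. A rare defective draw could have occupied any of many positions in the sequence, and its effect on the uncovered set would be the same.

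**Lemma 4.** *Let $q\in I$ be an integer. For all sufficiently small $\theta$ and $n\ge n_0(\theta,I)$, every fair model of order $q$ satisfies $N_\theta\le C\theta^{1/4}S$, where $C$ does not depend on $\theta$.*

*Proof.* A defective step has $u-u'\ge1$ and $|u'-u^*|\ge1/q$. By (8), treating bounded and large $u$ separately,
$$R(u,u')\ge c\quad\text{for every defective step with }u'\le qK+1.\tag{20}$$

Call a size *irregular* if it is at most $K$ and is not one of the $u_j$. A trajectory that visits an irregular size must later make a defective step, since it ends at $0$. By (20), such a visit has probability at most $CS$. The expected remaining time after it is at most $K/p$. Thus
$$\sum_t\Pr[U_t\text{ is irregular}]\le CS,\tag{21}$$
and irregular sizes contribute at most $C\theta S$ to $N_\theta$.

Now fix $j\ge2$ with $u_j\le K$. There are boundedly many such $j$. For a set $X$ of size $u_j$, let
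$$b(X)=\Pr[u_{j-1}<|X\cap B|<u_j].$$
By (1), $\varepsilon(X)^-\le b(X)$. Call $X$ *firm* if $|X|=u_j$ and $b(X)\le\sqrt\theta$. Then
$$\min(\varepsilon(X)^-,\theta)\le\sqrt\theta\,b(X)+b(X)\mathbf 1_{X\text{ firm}}.$$
By (20), $b(X)\le Cs(X)$, so the first term contributes at most $C\sqrt\theta\,S$. It remains to bound $\sum_{t\ge t_0}\alpha_t$, where
$$\alpha_t=\mathbb E[b(M_t);\ M_t\text{ firm}].$$

Let $r=\lceil\theta^{-1/4}\rceil$, and take $n$ so large that $r\le t_0$. Fix $t\ge t_0$. For $i\le r$, let $\mathcal A_i$ be the event that both of the following hold:

- $u_{j-1}<U_{t+1}<u_j$;
- the intersection of $B_1,\dots,B_{t+1}$ with $B_i$ omitted is firm.

By exchangeability, $\Pr[\mathcal A_i]=\alpha_t$. Bonferroni's inequality gives
$$r\alpha_t\le\Pr[U_{t+1}\text{ is irregular}]+r^2\,\mathbb E[\beta(M_{t-1})].\tag{22}$$
Here $\beta(M)$ is the probability that two independent traces $X=M\cap B$ and $X'=M\cap B'$ are firm and satisfy $u_{j-1}<|X\cap X'|<u_j$.

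We claim that
$$\beta(M)\le C\sqrt\theta\,s(M).\tag{23}$$
Assume $\beta(M)>0$, so that $|M|>u_j$. Since $X\cap X'=X\cap B'$, conditioning on $X$ gives
$$\beta(M)\le\sqrt\theta\,\Pr[|M\cap B|=u_j].$$
If $|M|\ne u_{j+1}$, a step from $M$ to size $u_j$ is defective, and (23) follows from (20).

Suppose instead that $|M|=u_{j+1}$. It suffices to show that $s(M)\ge c$. Fix sets $X,X'$ as in the definition of $\beta$, and let $\delta$ be the probability of a defective step from $M$. If $M\cap B=X$, then $X'\cap B=X\cap X'$. Hence $\Pr[M\cap B=X]\le b(X')\le\sqrt\theta$, and
$$\Pr[X\subseteq B]\le\sqrt\theta+\Pr[M\subseteq B]+\delta.$$
The first identity in (1), applied to $X$ and to $M$, gives
$$pu_j\ge q^{j-1}\big(1-\Pr[X\subseteq B]-b(X)\big),$$
$$pu_{j+1}\le q^j\big(1-\Pr[M\subseteq B]\big)+u_{j+1}\delta.$$
In the notation of (9), these imply
$$\Pr[X\subseteq B]\ge w_j-\sqrt\theta,\qquad \Pr[M\subseteq B]\le w_{j+1}+C\delta.$$
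Therefore $pq^{-j}=w_j-w_{j+1}\le2\sqrt\theta+C\delta$. For small $\theta$ this forces $\delta\ge c$, and then $s(M)\ge c$ by (20). This proves (23).

Summing (22) over $t$ and using (21) and (23), we obtain
$$\sum_{t\ge t_0}\alpha_t\le C\left(\frac1r+r\sqrt\theta\right)S\le C\theta^{1/4}S.\qquad∎$$

**Theorem 4.** *For every integer $q\ge2$ there is $n_0(q)$ such that every fair model of order $q$ on $n\ge n_0(q)$ items satisfies*
$$\mathbb E[T]\le H_q(n)/p,$$
*with equality if and only if the model is projective.*

*In particular, let $q$ be a prime power, $d\ge d_0(q)$, $n=(q^d-1)/(q-1)$ and $\ell=q^{d-1}$. Every fair model of density $\ell/n$, and hence every member of $\mathcal U_{n,\ell}$, satisfies*
$$\mathbb E[T]\le\sum_{i=0}^{d-1}\frac{q^d-1}{q^d-q^i}.$$
*Up to relabeling the items, the only model attaining this bound draws the complement of a uniform hyperplane of $\mathrm{PG}(d-1,q)$.*

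*Proof.* By Lemmas 3 and 4, choosing first $\theta$ small and then $n$ large gives
$$H_q(n)-p\,\mathbb E[T]\ge\left(\tfrac14-C\theta^{1/4}\right)S\ge\tfrac18S\ge0.$$
Equality forces $S=0$, so the model is projective by Lemma 1, as in the proof of Theorem 2. Projective models attain equality by Theorem 2. The second statement follows from Example 1 and the classification of projective spaces of rank at least 4. ∎

**Remark 1.** Within $\mathcal U_{n,\ell}$, projective planes of every order are also slowest for their parameters. Put $k=n-\ell$. For $t\ge1$ we have $U_t\le k$, so $\mathbf 1_{U_t>0}\le U_t-U_t(U_t-1)/k$. By (3), the average of $\pi_{xy}$ is $\bar\pi$. Convexity then gives
$$\Pr[T>t]\le n\rho^t-n(n-1)\bar\pi^t/k.$$
A projective plane is pairwise balanced and has $U_t\in\{0,1,k\}$, so it attains equality for every $t\ge1$.

## VII. Future Work

We have not computed the threshold $d_0(q)$. For ranks $4\le d<d_0(q)$, Theorem 2 proves that projective models are slowest among pairwise balanced models, but the comparison with all fair models remains open. We expect Theorem 4 to hold in every rank.

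When $Q$ is not a prime power, Theorem 3 shows that the best constant is smaller than the one in (19), without determining it. Even at density $1/2$, it would be interesting to find the maximum when $n$ lies between the sizes of two projective spaces. Theorems 3 and 4 also leave out the sparse regime $\ell=o(n)$.

Finally, Remark 1 compares entire distributions. It is natural to ask whether projective models of higher rank also maximize $\Pr[T>t]$ for every $t$.
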